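# On how margin limits the capacity of a predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor of a binary Markov chain is a function of the last $k$ bits. Its margin at a state is the distance, in the undirected de Bruijn graph, to the nearest state where it predicts differently. We ask how many predictions can be prescribed freely if each must have margin $\gamma$. For $\gamma=o(k)$, including fixed $\gamma$, the answer is $(1+o(1))\,2^{k-\gamma+1}/(2\gamma-1)$. The formula remains correct within a polynomial factor up to $\gamma=(k+1)/2$, beyond which the answer drops to $1$. This follows from an asymptotic solution of the packing problem in the de Bruijn graph for every minimum distance $o(k)$. When $\gamma\to\infty$ and $\gamma=o(k)$, the same formula, with the same constant, gives the number of bits needed to describe all the confident predictions of an arbitrary predictor.

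## 1 Introduction

Consider a stationary binary Markov chain $\{X_t\}$ of unknown order, with positive transition probabilities. Its state at time $t$ is the word $S_t=(X_{t-k+1},\dots,X_t)$, an element of $\mathbb S_k=\{-1,1\}^k$. A *predictor* is a function $h:\mathbb S_k\to\{-1,1\}$, and it forecasts $X_t$ by $h(S_{t-1})$.

Ratsaby [15] gives $\mathbb S_k$ the metric of the undirected de Bruijn graph and measures the confidence of a prediction by the width of [2]. He assigns to a predictor calibrated at margin $\gamma$ the complexity
$$N_{\gamma/12}\log_2(30k/\gamma),\tag{1}$$
where $N_\rho$ is the $\rho$-covering number of $\mathbb S_k$, and uses it to bound error and instability. Expression (1) comes from an upper estimate for general metric spaces. It leaves open how much freedom a predictor with margin $\gamma$ actually has.

We measure this freedom in two ways. The *capacity* $V_\gamma$ is the largest number of states at which every pattern of predictions can be realized with margin $\gamma$. The *description length* $K_\gamma$ is the number of bits needed to specify a predictor wherever its margin is at least $\gamma$. We show that
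$$V_\gamma\sim\frac{2^{k-\gamma+1}}{2\gamma-1}\quad\text{if }\gamma=o(k),\qquad\qquad K_\gamma\sim V_\gamma\quad\text{if also }\gamma\to\infty .$$

It is well known that margin classes on a metric space are controlled by its packing and covering numbers [2, 7]; see [3] for recent work on such classes. Here the general arguments only place $V_\gamma$ and $K_\gamma$ between the orders $2^{k-2\gamma}$ and $2^{k-\gamma}$. In the language of [1], $V_\gamma$ is the VC dimension of a partial concept class and $2^{K_\gamma}$ is the size of its smallest disambiguation. For general partial classes, the second is not bounded by any function of the first [1].

The underlying combinatorial problem is to find the largest set of states with all distances greater than $D$. The case $D=1$ is the independence number of the de Bruijn graph, studied by Lichiardopol [11] and by Majer and Novaga [14]. The directed analogue concerns codes with restricted overlaps [4, 17], which satisfy the upper bound $2^k/(D+1)$. (The bound $2^k/(2D+1)$ in [4] counts cyclic words of length $2D+1$, and so requires $2D+1\ge k$.) We know of no earlier asymptotic formula for the undirected problem for any $D\ge2$.

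All proofs are in the appendix.

## 2 Setup

We write the letters of a word as $0,1$. For a word $x$, put $x(a,b]=x_{a+1}\cdots x_b$. This is a *factor* of $x$, occurring at *offset* $a$. The de Bruijn digraph on $\mathbb S_k$ has an arc $x\to y$ when $x(1,k]=y(0,k-1]$. Let $\mathsf d$ be the distance in the underlying undirected graph, whose diameter is $k$. The letter $c$ and the $O$-notation stand for absolute constants.

For an integer $0\le D<k$, let $M_D$ be the largest size of a set of states whose pairwise distances exceed $D$. Put
$$r=\lfloor D/2\rfloor,\qquad \ell=k-r .$$

We say that $x$ *matches* $y$ *at shift* $s\ge0$ if some word of length $k-u$ occurs in $y$ at an offset $b$ and in $x$ at offset $b+s$, where
$$2u-s\le D .$$
Since $s\le u$, this forces $s\le D$ and $u\le u_s:=\lfloor(D+s)/2\rfloor\le D$. By shortening the common word we may always take $u=u_s$.

The following description of the metric is classical in the routing literature [12].

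**Lemma 1.** *If a word of length $k-u$ occurs in $x$ and $y$ at offsets $a$ and $b$, then $\mathsf d(x,y)\le2u-|a-b|$. Moreover, $\mathsf d(x,y)\le D$ if and only if one of $x,y$ matches the other at some shift.*

It follows (section A.1) that for integers $0\le\rho<k$,
$$2^{k-\rho}/12\le N_\rho\le2^{k-\rho}.\tag{2}$$

## 3 Capacity and description length

The *width* $w_h(x)$ is the distance from $x$ to the nearest state at which $h$ has the other value. For the two constant predictors we set $w_h=k$. The *margin function* is $f_h=hw_h$. Let $\mathcal N_\alpha$ be the $\alpha$-covering number of $\{f_h\}$ in the $l_\infty$ norm. Widths are integers, so we take $\gamma\in\{1,\dots,k\}$.

**Definition 2.** *(Capacity)* $V_\gamma$ is the largest size of a set $U\subseteq\mathbb S_k$ with the following property: for every $\eta\in\{-1,1\}^U$ there is an $h$ with $\eta(x)f_h(x)\ge\gamma$ for all $x\in U$.

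**Definition 3.** *(Description length)* Let $\mathcal G_\gamma$ be a smallest family of predictors such that every $h$ agrees with some member of $\mathcal G_\gamma$ on $\{x:w_h(x)\ge\gamma\}$. Put $K_\gamma=\log_2|\mathcal G_\gamma|$.

**Lemma 4.** *If $\gamma\le(k+1)/2$, then $V_\gamma=M_{2\gamma-2}$ and*
$$N_{2\gamma-2}\le V_\gamma\le K_\gamma\le N_{\gamma-1}.\tag{3}$$
*If $\gamma>(k+1)/2$, then $V_\gamma=K_\gamma=1$.*

Section A.1 has the proof. By (2), the two ends of (3) differ by a factor of order $2^\gamma$. We will see that neither end has the right order.

## 4 Packing the state space

The factors of length $\ell$ of a state $x$ form a directed walk $P_x$ with $r+1$ vertices in the smaller digraph on $\mathbb S_\ell$. Distant states give disjoint walks, which bounds their number by about $2^\ell/(r+1)$. To replace $r+1$ by $D+1$, we make all the walks into trajectories of one nonsingular shift register [6].

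**Lemma 5.** *Given vertex-disjoint directed paths in $\mathbb S_\ell$, there is a permutation $\pi$ of $\mathbb S_\ell$ that follows these paths and for which every $w\to\pi(w)$ is an arc.*

**Lemma 6.** $M_D\le 2^\ell/(D+1)+k^2\,2^{(2k-D+1)/3}$.

Both are proved in section A.2.

For the lower bound, call $Y\subseteq\mathbb S_k$ *synchronizing* if no member of $Y$ matches a member of $Y$, itself included, at a shift $s\ge1$.

**Lemma 7.** *If $Y$ is synchronizing, then $M_D\ge2^{-r}|Y|$.*

**Lemma 8.** *For all large $k$ and all $1\le D<k$, there is a synchronizing set of size at least $(1-D/k)^c\,2^k/(D+1)$.*

These are proved in section A.3.

## 5 Describing confident predictions

Take $D=2\gamma-2=2r$. States that share a factor of length $\ell$ cannot carry opposite confident predictions. One bit for each word of length $\ell$ therefore describes all confident predictions.

To save a further factor of about $2r$, we first record a short summary that confines the remaining states to a structured set $Z$. This step is in the spirit of the container method [9]. We then need few words of length $\ell$ that between them occur in every member of $Z$.

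**Lemma 9.** *For every $n\ge1$ there are a function $\theta:\mathbb S_n\to\mathbb Z$ and a set $E\subseteq\mathbb S_n$ of size $O(2^n/n)$ such that $\theta(w')=\theta(w)+1$ for every arc $w\to w'$ with $w\notin E$.*

**Lemma 10.** *Let $D=2r<k$ and let $1\le\beta\le r/100$ be an integer. Suppose that no member of $Z\subseteq\mathbb S_k$ matches a member of $Z$ at a shift $s\ge\beta$. Then some $W\subseteq\mathbb S_\ell$ meets $P_x$ for every $x\in Z$ and satisfies*
$$|W|\le\Big(1+O\big(\sqrt{\beta/r}+r/k\big)\Big)\frac{2^\ell}{2r}.$$

The proofs are in section A.4.

## 6 Main results

**Theorem 11.** *For all $0\le D<k$,*
$$\Big(1-\frac Dk\Big)^c\,\frac{2^{k-\lfloor D/2\rfloor}}{D+1}\ \le\ M_D\ \le\ \big(1+2k^3\,2^{-k/6}\big)\frac{2^{k-\lfloor D/2\rfloor}}{D+1}.$$
*In particular, as $k\to\infty$ with $\gamma=o(k)$,*
$$V_\gamma=(1+o(1))\,\frac{2^{k-\gamma+1}}{2\gamma-1}.$$

For fixed $\varepsilon>0$, the capacity thus has order $2^{k-\gamma}/\gamma$ throughout $\gamma\le(\frac12-\varepsilon)k$. At $\gamma=\lfloor(k+1)/2\rfloor$ it is still $2^{k/2}k^{-O(1)}$, and one more unit of margin reduces it to $1$.

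**Theorem 12.** *For $1\le\gamma\le(k+1)/2$,*
$$V_\gamma\le K_\gamma\le\Big(1+c\sqrt{\frac{\log(2\gamma)}\gamma}+\frac{c\gamma}k\Big)\frac{2^{k-\gamma+1}}{2\gamma-1}.$$
*Hence $K_\gamma\sim V_\gamma\sim2^{k-\gamma}/\gamma$ when $\gamma\to\infty$ and $\gamma=o(k)$.*

The complexity (1) is derived in [15] from the estimate $\log_2\mathcal N_\alpha=O(N_{\alpha/3}\log(k/\alpha))$. By (2), the right side has order at least $2^{k-\alpha/3}$. The next result gives the true order for $\alpha\le(\frac12-\varepsilon)k$.

**Theorem 13.** *For integers $1\le\alpha<k/2$,*
$$\Big(1-\frac{2\alpha}k\Big)^c\,\frac{2^{k-\alpha}}{2\alpha+1}\ \le\ \log_2\mathcal N_\alpha\ \le\ c\,\frac{2^{k-\alpha}}\alpha .$$

We now return to calibration. Write
$$L(g)=\mathbb P\big(X_t\ne g(S_{t-1})\big),\qquad L_m^{(\gamma)}(h)=\frac1m\sum_{t=1}^m\mathbb I\{X_tf_h(S_{t-1})<\gamma\}.$$
Note that $L^{(1)}_m$ is the ordinary empirical error.

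**Corollary 14.** *Suppose that the environment satisfies $\mathbb P\big(L(g)>L_m^{(1)}(g)+\epsilon\big)\le e^{-m\epsilon^2/\tau}$ for every fixed predictor $g$ and every $\epsilon>0$. Let $g_\gamma$ minimize $L_m^{(1)}$ over $\mathcal G_\gamma$. With probability at least $1-\delta$, for all $\gamma\in\{1,\dots,k\}$,*
$$L(g_\gamma)\le\min_hL_m^{(\gamma)}(h)+\sqrt{\frac\tau m\Big(K_\gamma\ln2+\ln\frac k\delta\Big)} .$$

Calibrating within $\mathcal G_\gamma$ therefore replaces (1) in the penalty by $K_\gamma$. For $\gamma\le(k+1)/2$, this is smaller by a factor of order at least $\gamma\,2^{11\gamma/12}$.

*Remark 15.* Livingston and Stout [13] studied perfect dominating sets in de Bruijn graphs without reaching a complete characterization. For $1\le\rho<k/2$, Theorem 11 and (5) below show that disjoint balls of radius $\rho$ cover at most a fraction
$$\big(1+2k^32^{-k/6}\big)\,\frac{\min\{12,\ 2\rho+\frac12\}}{2\rho+1}$$
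of the states. So for large $k$ the undirected binary graph has no perfect code of any such radius.

Section A.5 contains the proofs of the theorems and the corollary.

## 7 Conclusions

A predictor with memory $k$ and margin $\gamma=o(k)$ can make about $2^{k-\gamma+1}/(2\gamma-1)$ independent confident predictions. As $\gamma$ grows, one bit for each of these is asymptotically enough to describe all of its confident predictions.

We have not found the leading constant of $V_\gamma$ when $\gamma/k$ tends to a limit in $(0,\frac12)$, nor that of $K_\gamma$ for fixed $\gamma\ge2$, nor that of $\log_2\mathcal N_\alpha$. In each of these cases our bounds give the order of magnitude. Near $\gamma=k/2$ they leave a polynomial factor undetermined.

## Appendix A. Proofs

### A.1 The metric

*Proof of Lemma 1.* Assume $a\ge b$. Starting from $x$:

1. Prepend $u-a$ letters, so that the common word becomes a suffix.
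2. Append $u$ letters, beginning with the last $u-b$ letters of $y$.
3. Prepend the first $b$ letters of $y$.

This reaches $y$ in $2u-(a-b)$ steps. In particular, matching states are within distance $D$.

Conversely, view a walk of length at most $D$ as the motion of a window along a tape. Exchanging $x$ and $y$ if necessary, the final displacement is some $s\ge0$. Let $-j$ and $s+i$ be the extreme displacements. The walk has at least $s+2(i+j)$ steps, and the cells $(s+i,k-j]$ never leave the window. They spell a word of length $k-u$, with $u=s+i+j$, at offset $s+i$ in $x$ and offset $i$ in $y$. Since $2u-s=s+2(i+j)\le D$, this is a match. ∎

We record one more form of a match. Put $v=k-s$ and $\Delta=k-D$. If $x$ matches $y$ at shift $s$, there is an *agreement interval* $(i,v-j]$, with $i,j\ge0$, such that
$$x_{t+s}=y_t\quad(i<t\le v-j),\qquad i+j\le\frac{v-\Delta}2<\frac v2 .\tag{4}$$

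To count a ball of radius $\rho$, take $D=\rho$ and $e=\lfloor(\rho-s)/2\rfloor$. At shift $s$, in either direction, there are $e+1$ offsets and $2^{s+e}$ choices for the remaining letters. The product $(e+1)2^{s+e}$ is at most $2^\rho$, and it equals $2^{\rho-1}$ when $s=\rho-1$. Also, $s$ is $\rho-2e$ or $\rho-2e-1$, and $\sum_e(e+1)2^{-e}=4$. Hence for $1\le\rho<k$ every ball has size at most
$$\min\{12,\ 2\rho+\tfrac12\}\,2^\rho .\tag{5}$$
This gives the lower bound in (2). The states beginning with $0^\rho$ form a $\rho$-cover, which gives the upper bound.

*Proof of Lemma 4.* If $f_h(x)\ge\gamma$ and $f_h(y)\le-\gamma$, then $h$ has opposite constant values on the balls of radius $\gamma-1$ about $x$ and $y$. These balls are disjoint, so
$$\mathsf d(x,y)>2\gamma-2.\tag{6}$$
Conversely, disjoint balls of radius $\gamma-1$ can be labelled arbitrarily. Thus $V_\gamma=M_{2\gamma-2}$. If $\gamma>(k+1)/2$, then (6) is impossible and the two constant predictors form $\mathcal G_\gamma$.

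In (3), the first inequality holds because a maximal packing is a cover. The second holds because different patterns on $U$ need different members of $\mathcal G_\gamma$. For the third, record $h$ on a $(\gamma-1)$-cover and give each state the label of a fixed nearest centre. ∎

### A.2 The upper bound for packings

*Proof of Lemma 5.* The arcs split into complete bipartite systems from $\{0z,1z\}$ to $\{z0,z1\}$, one for each $z\in\mathbb S_{\ell-1}$. In each system the arcs of the given paths form a partial matching. Complete each of them to a perfect matching. ∎

*Proof of Lemma 6.* Let $U$ have pairwise distances greater than $D$.

First discard the members of $U$ that match themselves at a positive shift. Such a state contains a word $w$ of length $k-u_s$ at two offsets $b$ and $b+s$. Two members with the same triple $(s,b,w)$ would match each other, so the triple determines the member. The word $w$ has period $s$, so there are at most $2^{\min\{s,\,k-u_s\}}$ choices for it. Since $s+2(k-u_s)\le2k-D+1$, we discard at most $k^22^{(2k-D+1)/3}$ states. Let $U'$ be what remains.

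A common vertex of $P_x$ and $P_y$ is a common factor with $u=r$, and so yields a match. For $x,y\in U'$ this forces $x=y$ and equal offsets. The walks $P_x$, $x\in U'$, are therefore vertex-disjoint paths. Take $\pi$ from Lemma 5, and let $z_x$ be the first vertex of $P_x$.

Suppose that $\pi^s(z_x)=z_y$ with $x,y\in U'$ and $1\le s\le D$. The trajectory of $z_x$ spells a sequence containing $x$ at offset $0$ and $y$ at offset $s$. Hence $x(s,k]=y(0,k-s]$. This is a match at shift $s$ with $u=s$, which is excluded whether or not $x=y$.

So the vertices $\pi^t(z_x)$, for $x\in U'$ and $0\le t\le D$, are all distinct. Thus $(D+1)|U'|\le2^\ell$. ∎

### A.3 The lower bound for packings

*Proof of Lemma 7.* Split $Y$ into $2^r$ classes according to the bitwise sum $x(0,r]\oplus x(\ell,k]$. Two members of a class that are within distance $D$ must match at shift $0$. They therefore agree on $(b,b+\ell]$ for some $0\le b\le r$. This interval contains $(r,\ell]$ and one position from each pair $\{t,t+\ell\}$, $1\le t\le r$. The class determines the other letter of each pair, so the two states are equal. Take the largest class. ∎

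*Proof of Lemma 8.* Let $\lambda=\lceil4\log_2k\rceil$ and $x^t=x(t,t+\lambda]$. Call $x$ *generic* if the words $x^t$ are distinct and none is constant. In a uniform random state, two given factors of length $\lambda$ coincide with probability $2^{-\lambda}$, even if they overlap. So all but a fraction $k^{-2}$ of the states are generic.

**Case 1: $D\le k/8$.** We use the position of the least factor modulo $D+1$. For $D=1$ this idea appears in [14], and it is familiar from minimizer sampling [8, 16].

Order $\mathbb S_\lambda$ at random. Let $Y$ consist of the generic states whose least factor has an offset $t\in[D,k-D-\lambda]$ divisible by $D+1$.

Suppose that $x\in Y$ matches $y\in Y$ at shift $s$. The common word has length at least $k-D$, so it covers $(D,k-D]$ in both states. Each state therefore contains the least factor of the other. The two least factors are then the same word, and their offsets differ by $s$. Thus $D+1$ divides $s$, and $s=0$.

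With $k'=k-\lambda+1$, the expected density of $Y$ is at least
$$(1-k^{-2})\,\frac{k'-3D}{k'(D+1)}\ \ge\ \frac{1-4D/k}{D+1}\ \ge\ \frac{(1-D/k)^8}{D+1}.$$

**Tests.** From now on $D>k/8$. Then $\Delta/k<7/8$, so constant factors can be absorbed into powers of $\Delta/k$. It suffices to obtain density $(\Delta/k)^{O(1)}/k$.

A *test* consists of an interval $Q$ of offsets and an interval $J$ of shifts, with $|Q|\le|J|$ and $Q\cap(Q+J)=\emptyset$. For each test separately, mark each word of $\mathbb S_\lambda$ independently with probability $1/(2|J|)$. A state $x$ *passes* if $x^t$ is marked for some $t\in Q$ and for no $t\in Q+J$. A generic state passes with probability at least
$$\frac{|Q|}{4|J|}\Big(1-\frac1{2|J|}\Big)^{2|J|}\ge\frac{|Q|}{16|J|},$$
independently for different tests.

If $x$ and $y$ both pass and $s\in J$, then $y^t\ne x^{t+s}$ for some $t\in Q$. So an agreement interval at shift $s$ cannot contain the *span* $(\min Q,\ \max Q+\lambda]$.

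For $1\le a\le k-16\lambda$, put
$$\nu=k-a,\qquad q=\max\{1,\lfloor\min(a,\nu)/20\rfloor\}.$$
The *block at $a$* consists of two tests, both with $J=[a,a+q)$. Their sets $Q$ have $q$ elements and begin at $\lceil\nu/3\rceil$ and $\lceil\nu/2\rceil$. Since $q\le a$, each $Q$ is disjoint from $Q+J$.

For $s\in J$, the number $v=k-s$ lies in $[19\nu/20,\nu]$. Using $q\le\nu/20$ and $\lambda\le\nu/16$, we get
$$\frac\nu3+q+\lambda\le\frac{19\nu}{40}\le\frac v2,\qquad \frac\nu2+q+\lambda\le\frac{19\nu}{30}\le\frac{2v}3 .$$
The two spans thus lie in $(v/3,v/2]$ and $(v/2,2v/3]$. By (4), an agreement interval contains the first of these if $i\le v/4$, and the second otherwise. So states that pass the block cannot match at any shift in $J$.

The block reads only positions in $(\nu/3,\ k-19\nu/60]$, which is contained in $(5\lambda,k-5\lambda]$. Since $q\ge\min(a,\nu)/40$, a range of shifts $[a_0,a_1]\subseteq[1,k-16\lambda]$ is covered by
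$$O\Big(1+\log\frac k{a_0}+\log\frac k{k-a_1}\Big)$$
successive blocks. A generic state passes each block with probability at least $1/256$.

**Case 2: $D>k/8$ and $\Delta\ge\sqrt k$.** Cover the shifts in $(\Delta/2,D]$ by $O(1+\log(k/\Delta))$ blocks. For the other shifts, add the test with $Q=\{\lfloor k/2\rfloor\}$ and $J=[1,\lfloor\Delta/2\rfloor]$. For $s\in J$, (4) shows that an agreement interval contains $((k-\Delta)/2,\ k/2+\Delta/4]$, and hence the span of $Q$.

The generic states that pass all the tests form a synchronizing set. Its expected density is at least $256^{-O(1+\log(k/\Delta))}/(16\Delta)$, as required.

**Case 3: $\Delta<\sqrt k$.** Cover $[1,k-16\lambda]$ by $O(\log k)$ blocks. For some choice of marks, the generic states that pass them all have density at least $k^{-O(1)}$.

We exclude the remaining shifts with runs, as in [5]. In each of these states, overwrite the first $5\lambda$ letters by $0$ and the last $5\lambda$ letters by $1$. The resulting set $Y$ still passes all the tests, and its density is at least $2^{-10\lambda}k^{-O(1)}=k^{-O(1)}$. This is enough, because $\Delta/k<k^{-1/2}$.

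It remains to rule out a match of $x\in Y$ with $y\in Y$ when $v<16\lambda$.

- If $v<10\lambda$, then $t=\lceil v/2\rceil$ lies in the agreement interval. But $y_t=0$ and $x_{t+s}=1$.
- If $v\ge10\lambda$ and $i<4\lambda$, the agreement interval contains $(4\lambda,5\lambda]$. So $0^\lambda$ occurs among the last $16\lambda$ letters of $x$. This occurrence avoids the overwritten letters, contradicting genericity.
- Otherwise $v\ge10\lambda$ and $j<4\lambda$, by (4). Then $1^\lambda$ occurs among the first $16\lambda$ letters of $y$, with the same contradiction. ∎

### A.4 Hitting the paths

*Proof of Lemma 9.* For bounded $n$, take $E=\mathbb S_n$. Otherwise let $\lambda=\lceil4\log_2n\rceil$ and order $\mathbb S_\lambda$ at random. Let $-\theta(w)$ be the offset of the leftmost least factor of length $\lambda$ in $w$.

An arc is a word of length $n+1$. It raises $\theta$ by one if its factors of length $\lambda$ are distinct and the least of them is neither first nor last. The expected fraction of other arcs is at most
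$$(n+1)^22^{-\lambda}+\frac2{n-\lambda+2}=O(1/n).$$
Fix an order that achieves this, and let $E$ be the set of tails of those arcs. ∎

*Proof of Lemma 10.* Take $\theta$ and $E$ from Lemma 9 with $n=\ell$. Put $E$ into $W$, and remove from $Z$ the states whose walks meet $E$. Along each remaining walk $P_x$, the *level* $\theta$ takes the values $p(x),p(x)+1,\dots,p(x)+r$ for some integer $p(x)$.

A common vertex of $P_x$ and $P_y$ gives a match at shift $|p(x)-p(y)|$. Therefore
$$P_x\cap P_y\ne\emptyset\quad\Longrightarrow\quad|p(x)-p(y)|<\beta.\tag{7}$$
Set $\kappa=\lceil\sqrt{r/\beta}\,\rceil$ and $R=\kappa\beta$. Then $R\le2\sqrt{r\beta}\le r/5$.

**Separating the paths into groups.** Let $Z_j$ consist of the states with $p(x)\in[j\beta,(j+1)\beta)$, and let $n_j$ be the number of vertices on their paths. By (7), each vertex is counted for at most two values of $j$, so $\sum_jn_j\le2^{\ell+1}$.

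Every path of $Z_j$ visits every level in $[(j+1)\beta,\ j\beta+r]$. Using the least populated of these levels, we can meet all the paths of $Z_j$ with at most $n_j/(r-\beta)$ vertices. Do this for every $j$ in the cheapest residue class modulo $\kappa$. This adds to $W$ at most
$$\frac{2^{\ell+1}}{\kappa(r-\beta)}\tag{8}$$
vertices. The other sets $Z_j$ form groups of $\kappa-1$ consecutive indices. By (7), paths from different groups are disjoint.

**Cutting each group.** We use Menger's theorem: in a finite digraph, the least number of vertices meeting all directed paths from one vertex set to another equals the greatest number of vertex-disjoint such paths.

In a given group, $p(x)\in[p_0,p_0+R)$ for some $p_0$. Apply the theorem in the union of the paths of this group, from level $p_0+R$ to level $p_0+r$. The resulting cut meets every $P_x$ in the group, and we add it to $W$.

The total size of these cuts equals the size of a family $\mathcal P$ of vertex-disjoint paths, each with $r-R$ arcs. A path in $\mathcal P$ may combine pieces of many $P_x$. However, its first vertex occurs in some member of $Z$ at an offset at most $R$. Likewise, its last vertex occurs in some member of $Z$ at an offset at least $r-R$.

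**Counting the disjoint paths.** Extend $\mathcal P$ to a permutation $\pi$ by Lemma 5. Suppose that $\pi^t(w)=w'$, where $w$ is the last vertex of a path, $w'$ is the first vertex of a path, and $0\le t\le r-2R$. Let $w$ occur in $x\in Z$ at offset $a\ge r-R$, and let $w'$ occur in $y\in Z$ at offset $b\le R$.

The word $w(t,\ell]=w'(0,\ell-t]$ then occurs in $x$ at offset $a+t$ and in $y$ at offset $b$. Here $u=r+t$ and $s=a+t-b$, so
$$2u-s=2r+t-(a-b)\le D,\qquad s\ge r-2R\ge\beta .$$
This match contradicts the hypothesis on $Z$.

Successive first vertices along $\pi$ are therefore more than $(r-R)+(r-2R)$ steps apart. Hence $|\mathcal P|\le2^\ell/(2r-3R)$. Adding (8) and $|E|=O(2^\ell/k)$ proves the lemma. ∎

### A.5 The main results

*Proof of Theorem 11.* The main term $2^\ell/(D+1)$ is at least $2^{k-D/2}/k$. The second term in Lemma 6 is therefore at most $2k^32^{-k/6}$ times the main term.

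The lower bound follows from Lemmas 7 and 8 when $k$ is large and $D\ge1$. It is trivial for $D=0$. For bounded $k$ and $D\ge1$, it follows from $M_D\ge1$ after increasing $c$. Lemma 4 gives the statement about $V_\gamma$. ∎

*Proof of Theorem 12.* Let $r=\gamma-1$ and $D=2r$. Given $h$, put $A=\{x:f_h(x)\ge\gamma\}$. By (6), it suffices to describe a set $T\supseteq A$ whose members are all within distance $D$ of $A$. The predictor equal to $1$ exactly on $T$ then agrees with $h$ wherever $w_h\ge\gamma$.

If $r$ is bounded, record which words of length $\ell$ occur in members of $A$, and let $T$ consist of the states containing one of them. This takes $2^\ell$ bits, which is within the claimed bound for large $c$.

Otherwise put $\beta=2\lceil3\log_2r\rceil\le r/100$ and $\ell'=\ell-\beta/2$. The *first record* lists, for each offset, the words of length $\ell'$ that occur there in members of $A$. It takes at most $2r\,2^{\ell'}\le2^{\ell+1}/r^2$ bits.

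A match at a shift $s\ge\beta$ is witnessed by a word of length $k-u_s\le\ell'$. So the first record determines both of the following sets:

- $T_0$, the states that match, or are matched by, a member of $A$ at a shift at least $\beta$;
- $Y$, the states each of whose factors of length $\ell'$ occurs at the same offset in some member of $A$.

Put $Z=Y\setminus T_0$. Suppose that $x\in Z$ matches $y\in Z$ at a shift $s\ge\beta$. The witnessing word occurs in a member of $A$ at the same offset as in $y$. Then $x\in T_0$, a contradiction. So Lemma 10 applies, and we fix a choice of $W$ that depends only on $Z$.

The *second record* lists the words of $W$ that occur in members of $A$, using $|W|$ bits. Let $T$ consist of $T_0$ and all states containing a word listed in the second record.

We have $A\subseteq T_0\cup Z$, and every member of $Z$ contains a word of $W$. Hence $A\subseteq T$. By Lemma 1, every member of $T$ is within distance $D$ of $A$. The two records have total length at most
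$$\Big(1+O\big(\sqrt{(\log r)/r}+r/k\big)\Big)\frac{2^\ell}{2r},$$
which gives the stated bound. ∎

*Proof of Theorem 13.* The patterns in Definition 2, at margin $\alpha+1$, give $2^{V_{\alpha+1}}$ margin functions at mutual distance more than $2\alpha$. Theorem 11 then gives the lower bound.

For the upper bound we encode successive increments, following [10]. Put $r=\alpha-1$ and $\varphi=f_h-\mathbb I\{h=1\}$. This function is integer-valued, satisfies $|\varphi|\le k$, and changes by at most one along each edge.

For a word $z$ of length $k-u$, let $B(z)$ be the set of states containing $z$. By Lemma 1, $\varphi$ varies by at most $2u$ on $B(z)$. We choose integers $\psi(z)$ such that $|\varphi-\psi(z)|\le u$ on $B(z)$. For the empty word take $\psi=0$. If $z'$ is $z$ without its last letter, then $B(z)\subseteq B(z')$. The values of $\varphi$ on $B(z)$ thus span at most $2u$ and lie within $u+1$ of $\psi(z')$. So we can take $\psi(z)\in\psi(z')+\{-1,0,1\}$.

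Let $j=\lfloor\log_2\alpha\rfloor$ and $n=k-r-j\ge k/4$. Apply Lemma 9, and let $W'\subseteq\mathbb S_n$ be the union of $E$ with the smallest residue class of $\theta$ modulo $\alpha$. Then $|W'|=O(2^n/\alpha)$, and every state contains a member of $W'$ at one of the offsets $0,\dots,r$.

Every state $x$ therefore has a factor $z(x)$ in $W=W'\times\mathbb S_j$, and we choose it independently of $h$. The function $x\mapsto\psi(z(x))$ is within $r$ of $\varphi$, and so within $\alpha$ of $f_h$. It is determined by one ternary increment for each prefix of a word of $W$. The number of these prefixes is at most
$$2^{n+1}+2^{j+1}|W'|=O(2^{k-\alpha}/\alpha).\qquad∎$$

*Proof of Corollary 14.* Let $g\in\mathcal G_\gamma$ agree with $h$ wherever $w_h\ge\gamma$. If $X_tf_h(S_{t-1})\ge\gamma$, then $g(S_{t-1})=X_t$. Hence $L_m^{(1)}(g_\gamma)\le\min_hL_m^{(\gamma)}(h)$ on every sample. Apply the hypothesis to each member of each $\mathcal G_\gamma$ with failure probability $\delta\,2^{-K_\gamma}/k$, and take the union bound. ∎
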